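# The Exact Trade-off between Samples and Communication in Variance-Reduced Gradient Tracking with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VRSGT algorithm of Wang and Liu combines a recursive gradient estimator, refreshed after every $q$ inner steps, with gradient tracking and a penalty for the orthogonality constraints. Without constraints, a batch of size $q$ allows a stepsize independent of $q$. We show that the penalty destroys this property. For every mixing matrix other than exact averaging, the largest safe stepsize has order $q^{-1/2}$, whatever the batch size. Larger stepsizes can cause divergence with positive probability, even for principal component analysis (PCA) in three dimensions. It follows that, with $l$ samples per agent, the product of the communication and per-agent sample complexities in expectation is at best $\Theta(l/\epsilon^2)$, the same as for a full-gradient method. The obstruction disappears on the sphere with exact averaging, and on every network if the estimator is clipped.

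## 1 Introduction

We consider $d$ agents that cooperate over a connected network to solve

$$
\min_{X\in\mathbb R^{n\times p}}\ f(X):=\frac1d\sum_{i=1}^d f_i(X)\quad\text{s.t.}\quad X^\top X=I_p,\qquad f_i=\frac1l\sum_{j=1}^l f_i^{[j]}. \tag{1.1}
$$

Only agent $i$ can evaluate the losses $f_i^{[j]}$. The feasible set is the Stiefel manifold $\mathcal S_{n,p}$.

The variance-reduced stochastic gradient tracking (VRSGT) algorithm [16] uses no retraction. It relies on a penalty to hold its iterates near $\mathcal S_{n,p}$, while its gradient estimator drifts between two full-gradient evaluations. We ask: *how long may these epochs be before the penalty loses control of the iterates?*

### 1.1 Decentralized Formulation

Agent $i$ keeps a copy $X_i$ of the variable. We stack the copies into $\mathbf X$ and denote their mean by $\bar X$. Communication is multiplication by a mixing matrix $W$, and $J=\mathbf 1_d\mathbf 1_d^\top/d$ denotes exact averaging.

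**Assumption 1.** $W$ is a symmetric stochastic matrix that conforms to the network, and $\lambda:=\|W-J\|_2<1$.

### 1.2 Existing Works

**Recursive variance reduction in Euclidean space.** The estimator of SARAH and SPIDER [13, 8] was combined with gradient tracking in [14, 18]. For globally smooth losses, a fixed network and batch size $\tau$, stepsizes of order $\min\{1,\sqrt{\tau/q}\}$ give almost sure and mean-square convergence [18, Theorem 3.3]. The choice $\tau=q=\sqrt l$ then needs $O(1/\epsilon)$ rounds and $O(\sqrt l/\epsilon)$ samples per agent.

**Retraction-free methods.** The closest work is [16], which builds on the direction from [15] and tabulates the same two complexities for VRSGT. Its convergence theorem, however, requires a penalty parameter $\beta\gtrsim q$ and a stepsize $\eta\lesssim\beta^{-3}$, through the constants $\underline\beta_2$ and $\bar\eta_6$ of its Appendix B. The constant in its rate is therefore at least of order $\beta^2/\eta\gtrsim q^5$. Other retraction-free methods use a SAGA table [1], exact gradients [10] or plain stochastic gradients [11], none of which accumulates a drift.

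**Clipping and divergence.** Deng and Hu [6] clip a recursive estimator in a projection-based method. Mei and Zhang [12] use clipping in unconstrained gradient tracking with locally smooth losses. These are sufficient remedies. We know of no earlier result that decides whether VRSGT needs one, or what it costs to omit it. Our divergence result is related in spirit to the divergence of Euler's method for stochastic differential equations with superlinear coefficients [9]. Here, however, every random choice comes from a finite set of smooth losses.

### 1.3 Our Contributions

1. We prove that VRSGT converges with $\beta\asymp q^{1/2}$ and $\eta\asymp q^{-1/2}$. This lowers the rate constant from $q^5$ to $q^{1/2}$ (Theorem 3.1).
2. We prove that this order is optimal for every $W\ne J$ and every batch size (Theorems 3.2 and 3.3). In particular, the complexities tabulated in [16] cannot hold with constants independent of $l$.
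3. We show that they do hold on the sphere when $W=J$, and in general after clipping (Theorem 3.4).

**Table 1.** Complexities in expectation on a fixed network with $W\neq J$, as $\epsilon\to0$.

| Algorithm | Samples per agent | Rounds |
|---|---|---|
| Full gradients [5, 15] | $O(l/\epsilon)$ | $O(1/\epsilon)$ |
| VRSGT, $\tau=q=\sqrt l$, bound of [16] with constants traced | at best $O(l^3/\epsilon)$ | at best $O(l^{5/2}/\epsilon)$ |
| VRSGT, $\tau=q=\sqrt l$ (this work) | $\Theta(l^{3/4}/\epsilon)$ | $\Theta(l^{1/4}/\epsilon)$ |
| VRSGT, $q\le l$, best $\tau$ (this work) | $\Theta(l/(\sqrt q\,\epsilon))$ | $\Theta(\sqrt q/\epsilon)$ |
| Clipped VRSGT (this work) | $O(\sqrt l/\epsilon)$ | $O(1/\epsilon)$ |

### 1.4 Notations

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $e_k$ for coordinate vectors, and $\operatorname{sym}(B)=(B+B^\top)/2$. Bold letters stack local quantities and bars average them, with $\mathbf W=W\otimes I_n$ and $\mathbf J=J\otimes I_n$.

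Positive constants $c,C$ may change from line to line. They depend only on $d,p,W$ and the numbers $L,R,\bar\kappa$ of Section 3, and never on $n,l,q,\tau,\eta,\beta$.

## 2 The Algorithm

### 2.1 Gradient Approximation

Following [16], put $E(X)=X(X^\top X-I_p)$ and

$$
G_i^{[j]}(X)=\tfrac12\nabla f_i^{[j]}(X)(3I_p-X^\top X)-X\operatorname{sym}\big(X^\top\nabla f_i^{[j]}(X)\big),\qquad H_i^{[j]}=G_i^{[j]}+\beta E.
$$

Dropping an index means averaging over it. Progress is measured by

$$
\mathtt{StaGap}(\mathbf X)=\|G(\bar X)\|^2+\frac1d\sum_{i=1}^d\|X_i-\bar X\|^2+\|\bar X^\top\bar X-I_p\|^2 .
$$

Let $\mathcal R=\{X:\|X^\top X-I_p\|\le1/6\}$.

**Lemma 2.1** ([16, Lemma 2.1]). *If $\beta\ge(6+21\sup_{\mathcal R}\|\nabla f\|)/5$, then $\|H(X)\|^2\ge\|G(X)\|^2+\beta\|X^\top X-I_p\|^2$ on $\mathcal R$.*

### 2.2 The Iteration

We count inner and outer iterations with one index $t$. The *refresh times* are $t=0$ and all $t\equiv1\pmod{q+1}$. Start from $X_i^0=X_{\rm init}$, $T_i^0=G_i(X_{\rm init})$ and $D_i^0=S_i^0=H_i(X_{\rm init})$.

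**Step 1: $\mathbf X$-update.** Set $\mathbf X^{t+1}=\mathbf W(\mathbf X^t-\eta\mathbf D^t)$.

**Step 2: $\mathbf S$-update.** If $t+1$ is a refresh time, set $T_i^{t+1}=G_i(X_i^{t+1})$. Otherwise each agent independently draws a batch $\mathcal C_i^t$ of $\tau$ uniform indices with replacement and sets

$$
T_i^{t+1}=T_i^t+\frac1\tau\sum_{j\in\mathcal C_i^t}\big(G_i^{[j]}(X_i^{t+1})-G_i^{[j]}(X_i^t)\big). \tag{2.1}
$$

In both cases, $S_i^{t+1}=T_i^{t+1}+\beta E(X_i^{t+1})$.

**Step 3: $\mathbf D$-update.** Set $\mathbf D^{t+1}=\mathbf W\mathbf D^t+\mathbf S^{t+1}-\mathbf S^t$.

This is Algorithm 1 of [16], because the penalty terms in its recursion telescope.

## 3 Convergence Analysis

**Assumption 2.** $X_{\rm init}\in\mathcal S_{n,p}$, and every $\nabla f_i^{[j]}$ is locally Lipschitz. On a fixed ball $\mathcal B=\{X:\|X\|\le R\}$ with $R\ge2\sqrt p$, these gradients are bounded by $L$ and are $L$-Lipschitz.

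The constants in [16] are likewise measured sample by sample on a fixed ball. Let $M\ge1$, depending only on $L$ and $R$, bound the norms and Lipschitz constants of $E$ and all $G_i^{[j]}$ on $\mathcal B$. Define

$$
\kappa=\eta\beta,\qquad \kappa_*=\min\Big(\{1\}\cup\Big\{\frac{1-\mu^2}{2|\mu|}:\ \mu<0\text{ is an eigenvalue of }W\Big\}\Big).
$$

For $\kappa>\kappa_*$ the iteration is linearly unstable even when all losses vanish (see Lemma B.1). We fix any $\bar\kappa\in(0,\kappa_*)$ and call $(\eta,\beta)$ *admissible* if $\beta\ge1$ and $0<\kappa\le\bar\kappa$.

Our first result is proved in Appendix A.

**Theorem 3.1.** *Under Assumptions 1 and 2, there is a constant $c_1\in(0,\bar\kappa]$ with the following property. If $\beta\ge1/c_1$, $\eta\beta\le c_1$ and $\eta q\le c_1\beta$, then for every $\tau\ge1$,*

$$
\bar X^t\in\mathcal R\ \text{ on every sample path},\qquad \sum_{t=0}^\infty\mathbb E\big[\mathtt{StaGap}(\mathbf X^t)\big]\le\frac C\eta. \tag{3.1}
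$$

*In particular, one may take $\beta=\sqrt q/c_1$ and $\eta=c_1^2/\sqrt q$.*

We say that VRSGT *fails* on an instance if $\|\mathbf X^t\|\to\infty$ with positive probability and $\inf_{t\ge0}\mathbb E[\mathtt{StaGap}(\mathbf X^t)]>0$. The next result is proved in Appendix B.

**Theorem 3.2.** *Let Assumption 1 hold with $W\ne J$, and let $n\ge p+2$ and $l\ge12$. There are a constant $C_2$ and a PCA instance satisfying Assumption 2 such that the following hold for all admissible $(\eta,\beta)$ and all $q,\tau\ge1$.*

1. *If $\eta^2q\ge C_2/\sqrt\kappa$, then VRSGT fails on this instance.*
2. *If $\eta^2q\ge C_2$, then VRSGT fails after a suitable smooth function that vanishes on $\mathcal B$ is added to every loss.*

When $\kappa\asymp1$, as in the choice made in Theorem 3.1, PCA alone therefore forces $\eta=O(q^{-1/2})$. With the default $\beta=1$ of [16], it forces $\eta=O(q^{-2/5})$.

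For fixed $l,q,\tau,\eta,\beta$, let $N(\epsilon)$ be the supremum of $\inf\{t:\mathbb E[\mathtt{StaGap}(\mathbf X^t)]\le\epsilon\}$ over all $n$ and all instances satisfying Assumption 2. Appendix C determines its order.

**Theorem 3.3.** *Let Assumption 1 hold with $W\ne J$, and let $l\ge12$. For all $q,\tau\ge1$ and all admissible $(\eta,\beta)$,*

$$
\liminf_{\epsilon\to0}\ \epsilon N(\epsilon)\ge c\sqrt q .
$$

*The choice of $(\eta,\beta)$ in Theorem 3.1 gives $\epsilon N(\epsilon)\le C\sqrt q$ for all $\epsilon>0$.*

An iteration costs two rounds and, on average, $\Theta(\tau+l/q)$ samples per agent. For the best $(\eta,\beta)$, the product of the two complexities is thus $\Theta((q\tau+l)/\epsilon^2)$. Every factor saved in samples is paid in communication.

Finally, let *clipped VRSGT* be the variant that projects the right-hand side of (2.1) onto $\{T:\|T\|\le2M\}$. This is the safeguard used in [6]. Appendix A also proves the following.

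**Theorem 3.4.** *Let Assumptions 1 and 2 hold, with $\beta\ge1/c_1$, $\eta\beta\le c_1$ and $\eta^2q\le c_1\tau$. Then (3.1) holds for*

1. *VRSGT, if $p=1$ and $W=J$;*
2. *clipped VRSGT, for all $p$ and $W$.*

*In the second case, the probability that clipping is ever active is at most $C\eta/\tau$.*

On the sphere with $\tau=q$, the largest safe stepsize is therefore $\Theta(1)$ for $W=J$ and $\Theta(q^{-1/2})$ for every other $W$. The last assertion shows that the divergent paths are rare for large batches. Our lower bounds concern almost sure convergence and convergence in expectation, the latter being the criterion of [16].

## 4 A Divergent PCA Problem

### 4.1 The Instance

It suffices to construct examples with $p=1$. For larger $p$, start from $\operatorname{diag}(x^0,I_{p-1})$, padded with zero rows, and pad the data with zeros. The iteration then changes only the block $x$.

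Every agent holds the same unit vectors $w_1,\dots,w_l\in\mathbb R^3$. The first six are $(e_k\pm e_m)/\sqrt2$ for $k<m$, and the others equal $e_1$. Up to a constant scale factor chosen in Appendix B, the losses are $f^{[j]}(x)=-\frac12(w_j^\top x)^2$. With $A_j=w_jw_j^\top$,

$$
G^{[j]}(x)=-\tfrac12(3-\|x\|^2)A_jx+(x^\top A_jx)\,x. \tag{4.1}
$$

**Lemma 4.1.** *For orthonormal $x,u\in\mathbb R^3$, let $g_j(x,u)$ be the derivative of $G^{[j]}$ at $x$ along $u$. Then $\|g_j(x,u)\|\le2$ for all $j$. Moreover, there is an absolute constant $\gamma\in(0,1]$ such that $\min_{j\le6}\langle y,g_j(x,u)\rangle\le-\gamma\|y\|$ for all $y\in\mathbb R^3$.*

The proof is in Appendix B. Put $a=\gamma/4$ and $Bx=(-x_2,x_1,x_3)^\top$. Choose $\alpha$ with $(1-6/l)\sin2\alpha=2a$, and start at $x^0=(\cos\alpha,\sin\alpha,0)^\top$. The mean of the $A_j$ is $\frac2lI+(1-\frac6l)e_1e_1^\top$, so $G(x^0)=aBx^0$.

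### 4.2 The Mechanism

Since $W\ne J$, there is a vector $v\perp\mathbf 1_d$ with $\max_i|v_i|=1$ and $Wv=\mu_0v$, where $\mu_0\ne0$. We will select batches that keep $T_i^t$ close to

$$
U_i^t=aB\bar x^t+a^2\eta t\,v_i\,e_3 \tag{4.2}
$$

during the first epoch.

The first term drives the agents around the equator, and by Lemma 4.1 this motion allows their estimators to be steered. The second term grows steadily. It has mean zero and small increments, so gradient tracking barely reacts to it. The refresh then removes it in a single step. This displaces the iterates by order $\eta^2q$, after which the cubic penalty overshoots.

## 5 Concluding Remarks

We have determined how the stepsize and both complexities of VRSGT depend on the epoch length. On the sphere, the instability needs imperfect averaging, and it is triggered by the full-gradient step that is meant to correct the estimator.

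Our lower bound treats parameters that are independent of $\epsilon$, as in [16], and its constants deteriorate as $\bar\kappa\to\kappa_*$. We have not determined the sharp dependence on the network, or the threshold when $W=J$ and $p\ge2$.

## Appendix A. Proofs of Theorems 3.1 and 3.4

Let $\xi^t=(I-\mathbf J)\mathbf X^t$ and $\omega^t=\eta(I-\mathbf J)\mathbf D^t$. Then

$$
\xi^{t+1}=\mathbf W(\xi^t-\omega^t),\qquad \omega^{t+1}=\mathbf W\omega^t+\eta(I-\mathbf J)(\mathbf S^{t+1}-\mathbf S^t). \tag{A.1}
$$

On the range of $I-\mathbf J$, the matrix $\mathbf W$ has norm $\lambda<1$. Two applications of Young's convolution inequality give

$$
\sum_{r=t_0}^{t+1}\|\xi^r\|^2\le C\Big(\|\xi^{t_0}\|^2+\|\omega^{t_0}\|^2+\eta^2\sum_{r=t_0}^t\|\mathbf S^{r+1}-\mathbf S^r\|^2\Big). \tag{A.2}
$$

Since $\bar D^t=\bar S^t$, whenever all $X_i^t\in\mathcal B$ we also have

$$
\bar X^{t+1}=\bar X^t-\kappa E(\bar X^t)-\eta\bar T^t+\zeta^t,\qquad\|\zeta^t\|\le M\kappa\|\xi^t\|. \tag{A.3}
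$$

The step $X\mapsto X-\kappa E(X)$ maps each eigenvalue $s$ of $X^\top X-I_p$ to

$$
\varphi(s)=s\,[1-\kappa(1+s)(2-\kappa s)]. \tag{A.4}
$$

We first show, along the lines of [16, Appendix B], that a bounded estimator confines the iterates.

**Lemma A.1.** *There is a constant $c_0\in(0,1/3]$ with the following property. Suppose $\kappa\le c_0$ and $\|\mathbf T^r\|\le c_0\beta$ for $r\le t$. Then $\bar X^r\in\mathcal R$ and $X_i^r\in\mathcal B$ for $r\le t+1$, and $\|\xi^r\|+\|\omega^r\|\le C\kappa$ for $r\le t$. If $W=J$, the bound $\|\bar T^r\|\le c_0\beta$ suffices for the two inclusions.*

*Proof.* Suppose the inclusions hold up to time $r\le t$. Then $\eta\|\mathbf S^k\|\le C\kappa$ for $k\le r$. By (A.1), $\|\omega^k\|\le C\kappa$ for $k\le r$ and $\|\xi^k\|\le C\kappa$ for $k\le r+1$. Thus $\|\eta\bar T^r-\zeta^r\|\le Cc_0\kappa$.

For $|s|\le1/6$ and $\kappa\le1/3$, (A.4) gives $|\varphi(s)|\le(1-\kappa)|s|$. Hence, for small $c_0$,

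$$
\|(\bar X^{r+1})^\top\bar X^{r+1}-I_p\|\le(1-\kappa)/6+Cc_0\kappa\le1/6,
$$

and $\|X_i^{r+1}\|\le\sqrt{7p/6}+C\kappa\le R$. If $W=J$, then $\xi^r$ and $\zeta^r$ vanish, so only $\bar T^r$ enters the argument. ∎

From now on, $c_1$ is sufficiently small in terms of $c_0$. The next lemma bounds the drift of the estimator by the length of the trajectory, and bounds that length by an energy estimate.

**Lemma A.2.** *Under the conditions of Theorem 3.1, $\|\mathbf T^t\|\le c_0\beta$ for all $t$ on every sample path.*

*Proof.* The bound holds at $t=0$. Suppose it holds up to time $t$, so that Lemma A.1 applies. If $t+1$ is a refresh time, then $\|\mathbf T^{t+1}\|\le M\sqrt d\le c_0\beta$. Otherwise, let $t_0\le t$ be the last refresh time and put

$$
\Lambda=\sum_{r=t_0}^t\|\mathbf X^{r+1}-\mathbf X^r\|,\qquad\Sigma=\sum_{r=t_0}^t\|\mathbf X^{r+1}-\mathbf X^r\|^2,\qquad\Xi=\sum_{r=t_0}^{t+1}\|\xi^r\|^2 .
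$$

For $t_0\le r\le t$, the increments of $\mathbf T$ and $\mathbf S$ are at most $M$ and $2M\beta$ times those of $\mathbf X$. Therefore (A.2) gives $\Xi\le C\kappa^2(1+\Sigma)$.

Let $\Delta^r=\bar X^{r+1}-\bar X^r$ and $b(X)=\frac14\|X^\top X-I_p\|^2$, so that $\nabla b=E$. Pairing (A.3) with $\Delta^r$ and using the smoothness of $b$ yields

$$
\|\Delta^r\|^2\le-\eta\langle\bar T^r,\Delta^r\rangle+\kappa\big(b(\bar X^r)-b(\bar X^{r+1})\big)+C\kappa\big(\|\Delta^r\|^2+\|\xi^r\|^2\big).
$$

Summation by parts gives

$$
\sum_{r=t_0}^t\langle\bar T^r,\Delta^r\rangle=\langle\bar T^{t_0},\bar X^{t+1}-\bar X^{t_0}\rangle+\sum_{r=t_0}^{t-1}\langle\bar T^{r+1}-\bar T^r,\bar X^{t+1}-\bar X^{r+1}\rangle .
$$

Since $\mathcal R$ is bounded, this is at most $C(1+\Lambda)$ in absolute value. Using $\eta\le\kappa$ and $\Sigma\le d\sum_r\|\Delta^r\|^2+4\Xi$, we obtain $\Sigma\le C(\kappa+\eta\Lambda)+C\kappa\Sigma$. The last term can be absorbed.

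The sum $\Lambda$ has at most $q$ terms, so

$$
\Lambda^2\le q\Sigma\le C\eta q(\beta+\Lambda)\le Cc_1\beta(\beta+\Lambda).
$$

Hence $\Lambda\le C\sqrt{c_1}\,\beta$, and $\|\mathbf T^{t+1}\|\le M\sqrt d+M\Lambda\le c_0\beta$. ∎

On the sphere with exact averaging, a large estimator pins the iterate, and this stops the drift.

**Lemma A.3.** *In case 1 of Theorem 3.4, $\|\bar T^t\|\le50M\le c_0\beta$ for all $t$ on every sample path.*

*Proof.* Write $x_r=\bar X^r$ and $T_r=\bar T^r$. Suppose the bound holds up to time $t$, so that $x_r\in\mathcal R$ for $r\le t+1$. We may assume $\|T_{t+1}\|>25M$. Let $t_0$ be minimal with $\|T_r\|>25M$ for all $t_0\le r\le t+1$. None of these times is a refresh time. Since $\operatorname{diam}\mathcal R<3$,

$$
\|T_{t+1}\|\le28M+M\Lambda,\qquad\Lambda:=\sum_{r=t_0}^t\|x_{r+1}-x_r\|.
$$

Let $\rho_r=\|x_r\|$, $\phi_r=\angle(x_r,x_{r+1})$ and $g(\rho)=\rho-\kappa\rho(\rho^2-1)$. Then

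$$
x_{r+1}=g(\rho_r)\,x_r/\rho_r-\eta T_r \tag{A.5}
$$

is a positive combination of $x_r$ and $-T_r$. Thus $\angle(x_{r+1},-T_r)=\angle(x_r,-T_r)-\phi_r$. Also

$$
\angle(T_r,T_{r+1})\le\pi\|T_{r+1}-T_r\|/\|T_r\|\le\pi\|x_{r+1}-x_r\|/25.
$$

Telescoping gives $\Phi:=\sum_{r=t_0}^t\phi_r\le\pi(1+\Lambda/25)$.

For $\rho^2\in[5/6,7/6]$ we have $0\le g'(\rho)\le1-\kappa$. Compare (A.5) at two consecutive times, after rotating the direction of $x_{r+1}$ onto that of $x_r$. For $t_0\le r<t$, this gives

$$
|\rho_{r+2}-\rho_{r+1}|\le(1-\kappa)|\rho_{r+1}-\rho_r|+\eta M\big(50\phi_r+\|x_{r+1}-x_r\|\big).
$$

Since $|\rho_{t_0+1}-\rho_{t_0}|\le\kappa$ and $\beta\ge50M$, summation yields $\sum_{r=t_0}^t|\rho_{r+1}-\rho_r|\le1+\Phi+\Lambda/25$.

Finally, $\|x_{r+1}-x_r\|\le|\rho_{r+1}-\rho_r|+2\phi_r$, so $\Lambda\le(1+3\pi)(1+\Lambda/25)$. Hence $\Lambda<20$ and $\|T_{t+1}\|\le48M$. ∎

**Proof of Theorems 3.1 and 3.4.** In all three settings, $\bar X^t\in\mathcal R$ and $X_i^t\in\mathcal B$ on every path. For VRSGT this follows from Lemmas A.1–A.3. For the clipped variant it follows from Lemma A.1, since $\|\mathbf T^t\|\le2M\sqrt d$ by induction. Moreover, $\eta^2q\le c_1\tau$ in all three settings.

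*Descent.* As $H$ need not be a gradient, we use the merit function of [17],

$$
\psi(X)=f(\mathcal A(X))+\beta b(X),\qquad\mathcal A(X)=X-\tfrac12E(X).
$$

On the convex set $\{\|X\|_2^2\le7/6\}\supset\mathcal R$ we have $\|\mathcal A(X)\|_2\le1$, and $\nabla\psi$ is $C\beta$-Lipschitz there. The gradient $\nabla\psi(X)$ equals $H(X)$ with $\nabla f(X)$ replaced by $\nabla f(\mathcal A(X))$. By Lemma 2.1, on $\mathcal R$,

$$
\|\nabla\psi(X)-H(X)\|\le C\|X^\top X-I_p\|\le C\beta^{-1/2}\|H(X)\|\le\tfrac14\|H(X)\|.
$$

The descent lemma and the identity $-2\langle y,z\rangle=\|y-z\|^2-\|y\|^2-\|z\|^2$ now give

$$
\psi(\bar X^{t+1})\le\psi(\bar X^t)-\frac\eta5\|H(\bar X^t)\|^2-\frac\eta4\|\bar S^t\|^2+\eta\|\bar S^t-H(\bar X^t)\|^2. \tag{A.6}
$$

With $Z_i^t=T_i^t-G_i(X_i^t)$, the last norm is at most $\|\mathbf Z^t\|+C\beta\|\xi^t\|$. The feasible start gives $\psi(\bar X^0)-\psi(\bar X^K)\le C$ for every $K$.

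*Errors.* Fix $K$ and put

$$
\Sigma=\sum_{t<K}\mathbb E\|\mathbf X^{t+1}-\mathbf X^t\|^2,\qquad\Xi=\sum_{t\le K}\mathbb E\|\xi^t\|^2,\qquad\mathcal Z=\sum_{t\le K}\mathbb E\|\mathbf Z^t\|^2.
$$

The error $\mathbf Z^t$ vanishes at refresh times. Step (2.1) adds to it a conditionally centered term $\mathbf V^t$ with $\mathbb E\|\mathbf V^t\|^2\le M^2\mathbb E\|\mathbf X^{t+1}-\mathbf X^t\|^2/\tau$. Clipping cannot increase the error, because the ball contains $G_i(X_i^{t+1})$. Therefore

$$
\eta^2\mathcal Z\le M^2\eta^2q\,\Sigma/\tau\le Cc_1\Sigma.
$$

Next, $\|\omega^0\|\le C\eta$ and $\|\mathbf S^{t+1}-\mathbf S^t\|\le C\beta\|\mathbf X^{t+1}-\mathbf X^t\|+\|\mathbf Z^t\|+\|\mathbf Z^{t+1}\|$. So (A.2) gives $\Xi\le C\eta^2+Cc_1\Sigma$.

Multiplying (A.6) by $\eta$ and summing, we get

$$
\eta^2\sum_{t<K}\mathbb E\|H(\bar X^t)\|^2+\Sigma\le C(\eta+\eta^2\mathcal Z+\Xi)\le C\eta+Cc_1\Sigma.
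$$

For small $c_1$, both the left-hand side and $\Xi$ are at most $C\eta$. By Lemma 2.1, $\mathtt{StaGap}(\mathbf X^t)\le\|H(\bar X^t)\|^2+\|\xi^t\|^2$, and (3.1) follows.

*Clipping.* When clipping is first active, the partial sum of the $\mathbf V^t$ over the current epoch has norm greater than $M$. Doob's inequality, applied in each epoch, bounds the probability of this event by $M^{-2}\sum_t\mathbb E\|\mathbf V^t\|^2\le C\eta/\tau$. ∎

## Appendix B. Proof of Theorem 3.2

**Proof of Lemma 4.1.** Replace $A_j$ in (4.1) by any symmetric matrix $A$, and let $u'=x\times u$. The derivative at $x$ along $u$ is

$$
(x^\top Au)\,x+(x^\top Ax-u^\top Au)\,u-(u'^\top Au)\,u'.
$$

For $A=A_j$, each coefficient is at most $1$ in modulus, which proves the norm bound.

As a linear function of $A$, this expression maps onto $\mathbb R^3$ and vanishes at $A=I$. The matrices $A_1,\dots,A_6$ span the symmetric matrices and sum to $2I$. Hence $g_1,\dots,g_6$ span $\mathbb R^3$ and sum to zero. It follows that $\min_{j\le6}\langle y,g_j\rangle<0$ for every unit vector $y$. Compactness in $(x,u,y)$ gives $\gamma$. ∎

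Put $\theta=1-\bar\kappa$. For $\kappa\le\bar\kappa$ we have $|1-2\kappa|\le1-2\theta\kappa$, so (A.4) implies

$$
|\varphi(s)|\le(1-\theta\kappa)|s|\qquad\text{for }|s|\le\theta/6. \tag{B.1}
$$

**Lemma B.1.** *For an eigenvalue $\mu$ of $W$ on $\mathbf 1_d^\perp$ and $h\in[0,2\bar\kappa]$, let*

$$
Q(\mu,h)=\begin{pmatrix}\mu&-\mu\\h(\mu-1)&\mu-h\mu\end{pmatrix}.
$$

*There are constants $\Gamma$ and $k_0$ such that all these matrices satisfy $\sup_k\|Q^k\|_2\le\Gamma$ and $\|Q^{k_0}\|_2\le1/2$.*

*Proof.* The characteristic polynomial is $(z-\mu)^2+h\mu(z-1)$. It is positive at $z=\pm1$, since $0\le h\le2$ and $|\mu|<1$. Its constant term $\mu^2-h\mu$ is less than $1$, since $h<2\kappa_*$. So both roots lie in the open unit disc. By compactness and Cauchy's formula, the powers decay geometrically and uniformly. ∎

When all losses vanish, the linearized normal modes at a feasible consensus point are governed by $1-2\kappa$ and the matrices $Q(\mu,2\kappa)$. For $\kappa>\kappa_*$, either $1-2\kappa<-1$ or one of these matrices has determinant greater than $1$. This is the instability mentioned in Section 3.

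The next proposition is the core of the construction. Its greedy selection follows the idea of Blackwell's approachability argument [3], and its last step freezes slowly varying coefficients as in [7]. Define

$$
K_1=1+\frac2{a\gamma},\qquad K_2=\frac{2K_1+3}\theta,\qquad K_3=\frac{K_1+2}a,\qquad K_4=4\sqrt d\,k_0\Gamma,
$$

and let $s_t=\|\bar x^t\|^2-1$ and $z_t=e_3^\top\bar x^t$.

**Proposition B.2.** *There is a constant $\eta_0\in(0,1]$ with the following property. For the instance (4.1) and all admissible $(\eta,\beta)$ with $\eta\le\eta_0$, some choice of batches gives, for $0\le t\le q+1$,*

$$
\max_i\|T_i^t-U_i^t\|\le K_1\eta,\quad\kappa|s_t|\le K_2\eta^2,\quad|z_t|\le K_3\eta,\quad\|(\xi^t,\omega^t)\|\le K_4\eta^2. \tag{B.2}
$$

*Proof.* The constants in $O(\cdot)$ may depend on $K_1,\dots,K_4$, and $\eta_0$ is chosen last. All four quantities vanish at $t=0$. Suppose (B.2) holds up to time $t\le q$. Since $\kappa\ge\eta$, we have $s_t=O(\eta)$.

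*Step 1: the mean stays near the equator.* The mean of the $E(x_i^t)$ is $E(\bar x^t)+O(\eta^4)$, because the linear terms cancel. Since $\sum_iv_i=0$,

$$
\bar x^{t+1}=(1-\kappa s_t)\bar x^t-\eta aB\bar x^t+\varepsilon_t,\qquad\|\varepsilon_t\|\le(K_1+1)\eta^2. \tag{B.3}
$$

The matrix $B$ is orthogonal, and $\langle\bar x^t,B\bar x^t\rangle=z_t^2=O(\eta^2)$. Taking the squared norm and the third coordinate in (B.3), and using (B.1), we get

$$
|s_{t+1}|\le(1-\theta\kappa)|s_t|+(2K_1+3)\eta^2,\qquad|z_{t+1}|\le(1-a\eta)|z_t|+(K_1+2)\eta^2.
$$

This proves the second and third bounds at time $t+1$.

*Step 2: choosing the batches.* Let $x$ be the point of the equator nearest to $\bar x^t$, and let $u=-Bx$. By (A.1), $\xi^{t+1}=O(\eta^2)$. Thus $x_i^t=x+O(\eta)$ and $x_i^{t+1}-x_i^t=a\eta u+O(\eta^2)$. It follows that

$$
\delta_{ij}:=G^{[j]}(x_i^{t+1})-G^{[j]}(x_i^t)=a\eta\,g_j(x,u)+O(\eta^2),\qquad\|U_i^{t+1}-U_i^t\|\le2a^2\eta+O(\eta^2).
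$$

Put $\delta'_{ij}=\delta_{ij}-(U_i^{t+1}-U_i^t)$. Lemma 4.1 and $a=\gamma/4$ give $\|\delta_{ij}\|\le\eta$, $\|\delta'_{ij}\|\le\eta$ and

$$
\min_{j\le6}\langle y,\delta'_{ij}\rangle\le-\tfrac14a\gamma\eta\|y\|\qquad\text{for all }y. \tag{B.4}
$$

If $t=0$, then $T_i^1-U_i^1$ is the mean of the $\delta'_{ij}$ over $j$, so its norm is at most $\eta$.

If $t\ge1$, take $y=T_i^t-U_i^t$, and let the batch of agent $i$ consist of $\tau$ copies of a minimizer $j$ in (B.4). Then

$$
\|T_i^{t+1}-U_i^{t+1}\|^2=\|y+\delta'_{ij}\|^2\le\|y\|^2-\tfrac12a\gamma\eta\|y\|+\eta^2.
$$

If $\|y\|\ge2\eta/(a\gamma)$, the error does not increase. Otherwise the new error is at most $\|y\|+\eta\le K_1\eta$. This proves the first bound.

*Step 3: the agents stay together.* Let $t'=\max\{0,t+1-k_0\}$ and $P=xx^\top$. For $t'\le r\le t+1$, we have $\bar x^r=x+O(\eta)$ and $\xi^r=O(\eta^2)$. The derivative of $E$ at $x$ is $2P$, so

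$$
(I-\mathbf J)\mathbf E(\mathbf X^r)=2(I_d\otimes P)\xi^r+O(\eta^3).
$$

Substitute this into (A.1) and use $\|T_i^{r+1}-T_i^r\|\le\eta$. On this time window, $(\xi^r,\omega^r)$ obeys a linear recursion with constant coefficients and a forcing term of norm at most $2\sqrt d\,\eta^2$. Its matrix is orthogonally similar to a direct sum of blocks $Q(\mu,0)$ and $Q(\mu,2\kappa)$.

Either the window has $k_0$ steps or its initial state is zero. Lemma B.1 therefore gives

$$
\|(\xi^{t+1},\omega^{t+1})\|\le\tfrac12K_4\eta^2+2\sqrt d\,k_0\Gamma\eta^2=K_4\eta^2.\qquad∎
$$

**Proof of Theorem 3.2.** Multiply the losses of Section 4 by $\sigma=\min\{\eta_0,L/R\}$, so that Assumption 2 holds.

For part 2, let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,R^2]$ and $\chi=1$ on $[R^2+1,\infty)$. Add $-\frac1{3\eta}\int_0^{\|x\|^2}\chi$ to every loss. This adds $\chi(\|x\|^2)E(x)$ to $\eta H^{[j]}(x)$ and changes nothing on $\mathcal B$. For part 1, put $\chi=0$. Let $\hat\kappa=\kappa$ in part 1 and $\hat\kappa=1$ in part 2.

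The iterates coincide with those for the unscaled losses and the admissible pair $(\sigma\eta,\beta/\sigma)$. We may therefore take $\sigma=1$ and assume that $\eta\le\eta_0$ and that $\eta^2q\sqrt{\hat\kappa}$ exceeds a large constant. The batches of Proposition B.2 are drawn with positive probability. We show that every continuation of them diverges.

*The refresh.* Eliminating $\mathbf D$ from the iteration gives

$$
\mathbf X^{t+2}=2\mathbf W\mathbf X^{t+1}-\mathbf W^2\mathbf X^t-\eta\mathbf W(\mathbf S^{t+1}-\mathbf S^t). \tag{B.5}
$$

By (B.2), (B.3) and (A.1), the norms of $\mathbf X^{q+1}$, $\mathbf X^{q+2}$ and $\eta\mathbf S^{q+1}-a^2\eta^2(q+1)\,v\otimes e_3$ are at most $C$. Since $q+2$ is a refresh time, also $\eta\|\mathbf S^{q+2}\|\le C$. With $\nu_t=\max\{1,\|\mathbf X^t\|\}$, we obtain

$$
\nu_{q+2}\le C,\qquad\nu_{q+3}\ge|\mu_0|a^2\eta^2q-C. \tag{B.6}
$$

*The overshoot.* By (4.1) and $\eta\le\kappa$, for all $j$ and $x$,

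$$
\eta\langle x,H^{[j]}(x)\rangle=(\|x\|^2-1)\big[(\kappa+\chi(\|x\|^2))\|x\|^2+\tfrac32\eta(w_j^\top x)^2\big]\ge\hat\kappa\big(\tfrac12\|x\|^4-C\big),
$$

and $\eta\|H^{[j]}(x)\|\le C\hat\kappa\max\{1,\|x\|\}^3$.

Let $t\ge q+2$. Unrolling the estimator to the last refresh gives $\mathbf S^{t+1}-\mathbf S^t=\tilde{\mathbf H}+\mathbf F$. Here $\tilde H_i$ is an average of vectors $H^{[j]}(x_i^{t+1})$, and $\eta\|\mathbf F\|\le C\hat\kappa\sum_{r=q+2}^t\nu_r^3$.

The iterate $\mathbf X^{t+1}$ lies in the range of $\mathbf W$, so $\mathbf X^{t+1}=\mathbf W\mathbf Y$ with $\|\mathbf Y\|\le C\nu_{t+1}$. Hence

$$
C\nu_{t+1}\|\eta\mathbf W\tilde{\mathbf H}\|\ge\eta\langle\mathbf X^{t+1},\tilde{\mathbf H}\rangle\ge\hat\kappa\big(\nu_{t+1}^4/(2d)-C\big).
$$

Thus (B.5) yields constants $c',C'$ such that

$$
\nu_{t+2}\ge2c'\hat\kappa\nu_{t+1}^3-2\nu_{t+1}-\nu_t-C'\hat\kappa\sum_{r=q+2}^t\nu_r^3.
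$$

Fix $\varrho\ge2$ with $2C'\varrho^{-3}\le c'$. By (B.6), for large $\eta^2q\sqrt{\hat\kappa}$ we have $\nu_{q+3}\ge\varrho\nu_{q+2}$ and $c'\hat\kappa\nu_{q+3}^2\ge\varrho+3$. If $\nu_{r+1}\ge\varrho\nu_r$ for $q+2\le r\le t$, the last sum is at most $2\varrho^{-3}\nu_{t+1}^3$. Then

$$
\nu_{t+2}\ge(c'\hat\kappa\nu_{t+1}^2-3)\nu_{t+1}\ge\varrho\nu_{t+1}.
$$

By induction, $\|\mathbf X^t\|\to\infty$. Since $\mathtt{StaGap}$ is coercive, Fatou's lemma shows that its expectation tends to infinity.

*Positivity.* It remains to show that $\mathbb E[\mathtt{StaGap}(\mathbf X^t)]>0$ for each $t$. For $t\ge q+3$, our path has $\|\mathbf X^t\|>\sqrt d$, so it is not at a feasible consensus point. For $t\le2$, we have $\|G(\bar x^t)\|=a+O(\eta)>0$ when $\eta_0$ is small.

For $3\le t\le q+2$, choose $i$ with $(W-J)e_i\ne0$. Follow our path, changing only the batch that forms $T_i^{t-1}$. By (B.4), the available increments $\delta_{ij}$ are not all equal. Two different increments give values of $\xi^t$ that differ by $\eta((W-J)e_i)\otimes(\delta_{ij}-\delta_{ij'})\ne0$. Hence $\xi^t\ne0$ with positive probability. ∎

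## Appendix C. Proof of Theorem 3.3

We use the chain function of Carmon et al. [4]. For $y\in\mathbb R^m$, let $\operatorname{prog}_\alpha(y)$ be the largest $k$ with $|y_k|>\alpha$, or $0$ if there is none.

**Lemma C.1** ([4], in the form of [2, Lemma 2]). *For every $m\ge1$ there is a function $F_m:\mathbb R^m\to\mathbb R$ with a $152$-Lipschitz gradient such that, for all $y$:*

1. *$\|\nabla F_m(y)\|_\infty\le23$;*
2. *$\operatorname{prog}_0(\nabla F_m(y))\le\operatorname{prog}_{1/2}(y)+1$;*
3. *if $k=\operatorname{prog}_1(y)+1\le m$, then $|\partial_kF_m(y)|>1$.*

**Proposition C.2.** *For admissible $(\eta,\beta)$ and all sufficiently small $\epsilon$, $N(\epsilon)\ge c/(\eta\epsilon)$.*

*Proof.* By the block embedding of Section 4.1, with losses that depend only on the block $x$, we may take $p=1$. Put $\delta=1/(92\sqrt m)$, and let $\sigma\le\min\{1/50,L/152\}$ be a small constant. Let every loss equal

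$$
f(x)=\sigma\delta^2F_m(x_{1:m}/\delta),\qquad x\in\mathbb R^{m+1},
$$

and start from $x^0=e_{m+1}$. Then $\|\nabla f\|\le\sigma/4$, Assumption 2 holds, and every agent follows $x^{t+1}=x^t-\eta H(x^t)$.

Let $s_t=\|x^t\|^2-1$. While $|s_t|\le\theta/6$, (B.1) gives $|s_{t+1}|\le(1-\theta\kappa)|s_t|+C\sigma\eta$. Choosing $C\sigma\le\theta^2/6$, we get $|s_t|\le\theta/(6\beta)$ for all $t$ by induction. In particular, $|\langle x^t,\nabla f(x^t)\rangle|\le\sigma/3$. Coordinatewise,

$$
x_k^{t+1}-x_k^t=-\kappa s_tx_k^t-\eta\,[G(x^t)]_k,\qquad[G(x^t)]_k=(1-s_t/2)\,\partial_kf(x^t)-\langle x^t,\nabla f(x^t)\rangle x_k^t. \tag{C.1}
$$

Let $t_k$ be the first time with $\operatorname{prog}_{1/2}(x^t_{1:m}/\delta)\ge k$, so that $t_0=0$. By property 2 and (C.1), coordinates $k,\dots,m$ vanish up to time $t_{k-1}$. If $t_k$ is finite, it follows that $|x_k^{t_k}|>\delta/2$.

Before time $t_k$, we have $|x_k^t|\le\delta/2$, so by property 1 this coordinate changes by at most $\eta\delta$ per step. Therefore $t_k\ge t_{k-1}+1/(2\eta)$, and $t_m\ge m/(2\eta)$.

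For $t<t_m$, property 3 gives an index $k$ with $|x_k^t|\le\delta$ and $|\partial_kf(x^t)|>\sigma\delta$. By (C.1), $\|G(x^t)\|\ge\sigma\delta/2$. Thus $\mathtt{StaGap}(\mathbf X^t)\ge c''/m$ for all $t<m/(2\eta)$, where $c''=(\sigma/184)^2$. Taking $m=\lfloor c''/(2\epsilon)\rfloor$ proves the claim. ∎

**Proof of Theorem 3.3.** The upper bound follows from (3.1). For the lower bound, suppose first that $\eta^2q\ge C_2$. Then part 2 of Theorem 3.2 gives $N(\epsilon)=\infty$ for all sufficiently small $\epsilon$. Otherwise $1/\eta>\sqrt{q/C_2}$, and Proposition C.2 gives $N(\epsilon)\ge c\sqrt q/\epsilon$ for all sufficiently small $\epsilon$. ∎
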